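\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Wr}{\widetilde{W}_\rho}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Saddle Points as Nash Equilibria:\\ A Short Proof without Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Zhang and Zhou showed that the index-1 saddle points of a potential are the strict Nash equilibria of a three-player game, once a large proximal penalty is added to the cost of one player. Their proof makes that cost strongly convex on the whole space. We give a shorter proof that compares function values instead. One Taylor expansion describes the cost near the candidate point. Farther away, the penalty grows at least linearly, while the rest of the cost falls at most linearly. The argument needs neither a bound on the Hessian of the potential nor strong convexity of the penalty, and it works for any Morse index. An example shows that it also applies when no penalty factor makes the cost convex.
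\end{abstract}

\noindent\textbf{Key words.} saddle point, Nash equilibrium, iterative proximal minimization, exact penalty

\noindent\textbf{AMS subject classifications.} 65K05, 90C26, 91A10

\section{Introduction}

A system that moves between two wells of an energy landscape typically passes near a critical point with a single unstable direction \cite{Wales}. Many algorithms locate these index-1 saddle points by climbing along the lowest eigenvector of the Hessian and descending in the other directions. Examples are the dimer method \cite{Dimer} and the gentlest ascent dynamics \cite{GAD}. The iterative minimization formulation (IMF) of Gao, Leng and Zhou \cite{IMF} expresses this idea through an auxiliary function that has the saddle point as a local minimizer.

Gu, Zhang and Zhou \cite{GZZ} added a proximal penalty that makes this minimizer global. Their main theorem \cite[Theorem 6]{GZZ} says that, for a large penalty factor, the index-1 saddle points are exactly the strict Nash equilibria of an associated game. The proof rests on a convexification theorem \cite[Theorem 4]{GZZ}. There one computes the Hessian of the penalized function at every point, finds a radius of local convexity that is uniform over a compact set of centers, and bounds the smallest eigenvalue outside that radius. The later version by Gu, Zhang, Zhang and Zhou \cite[Theorems 3 and 5]{GZZZ} takes the same route, and we know of no other proof. Du and Shi \cite[Proposition 2.4]{DuShi} give a related fixed-point characterization for a different method, whose cubic-regularized quadratic model is automatically convex at the saddle point.

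We show that the convexification theorem can be left out. A Nash equilibrium only compares the cost of one action with the cost of the others. Near the saddle point, Taylor's formula makes this comparison. Elsewhere, it follows from the Lipschitz bound on the potential and the convexity of the penalty along a ray. The same Taylor formula gives the converse. The resulting proof uses no result of \cite{IMF,GZZ,GZZZ} and yields the whole theorem under fewer hypotheses.

The ingredients are not new. Our expansion is a coordinate form of the local calculation in \cite[Theorem 1]{IMF}, and the converse is the first- and second-order test also used in \cite{GZZ}. Dominating a Lipschitz function by a penalty of linear growth is the classical idea of exact penalization \cite{Clarke,Burke}; see \cite{Dolgopolik} for the passage from local to global exactness. Such a comparison also occurs at the end of the proof of \cite[Theorem 3]{GZZZ}. There it is derived from strong convexity of the penalty and is used, after convexification, to keep the next iterate in the index-1 region. Our contribution is to observe that a comparison of this kind can replace convexification altogether.

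Section~\ref{background} fixes the notation, and Section~\ref{game} describes the game. Section~\ref{proof} contains the proof and its extension to higher index. Section~\ref{example} gives an example, and Section~\ref{con} concludes.

\section{Background}\label{background}

\subsection{Saddle point and Morse index}
Let $V\in C^2(\R^n)$ and $H=\nabla^2V$. A critical point $x$ of $V$ is non-degenerate if $H(x)$ is invertible. Its Morse index is the number of negative eigenvalues of $H(x)$.

\medskip
\noindent\textbf{Notations:}
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm and $\mathbb S^{n-1}$ is its unit sphere;
\item $\lambda_1(x)\le\dots\le\lambda_n(x)$ are the eigenvalues of $H(x)$, and $\bv v_1(x),\dots,\bv v_n(x)$ is an arbitrary choice of corresponding orthonormal eigenvectors;
\item $\mathcal S_k$ is the set of index-$k$ saddle points, that is, of points $x$ with $\nabla V(x)=0$ and $\lambda_k(x)<0<\lambda_{k+1}(x)$.
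\end{enumerate}

\subsection{Review of the IMF and its proximal version}
Fix real numbers $\alpha,\beta$ with $\alpha+\beta>1$. For $x\in\R^n$ and $\bv u\in\mathbb S^{n-1}$, the auxiliary function of the IMF is\footnote{In \cite{GZZ} the first term is misprinted as $(1-\alpha)V(x)$. The derivatives computed there are those of \eqref{W}, which is also the definition in \cite{IMF,GZZZ}.}
\begin{equation}\label{W}
W(y;x,\bv u)=(1-\alpha)V(y)+\alpha V\big(y-\bv u\bv u^\top(y-x)\big)-\beta V\big(x+\bv u\bv u^\top(y-x)\big).
\end{equation}
Given a penalty $d:\R^n\times\R^n\to\R$ and a factor $\rho>0$, put
\[
\Wr(y;x,\bv u)=W(y;x,\bv u)+\rho\,d(x,y),
\qquad
\Phi_\rho(x)=\argmin_{y\in\R^n}\Wr(y;x,\bv v_1(x)).
\]
Thus $\Phi_\rho(x)$ is the set, possibly empty, of global minimizers. The iterative proximal minimization of \cite{GZZ} moves from $x$ to a point of this set.

\section{Game theory interpretation}\label{game}

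The game $G_3$ of \cite{GZZ} has three players, each of whom minimizes a cost:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Player & Action & Cost\\
\hline
$-1$ & $y\in\R^n$ & $\Wr(y;x,\bv u)$\\
$0$ & $x\in\R^n$ & $\frac12\|x-y\|^2$\\
$1$ & $\bv u\in\mathbb S^{n-1}$ & $\bv u^\top H(x)\bv u$\\
\hline
\end{tabular}
\end{center}

\begin{dfn}
A profile $(y,x,\bv u)$ is a \emph{pure Nash equilibrium} if each player's action is a best response, that is, it minimizes that player's cost when the other actions are held fixed. It is \emph{strict} if each of these best responses is unique.
\end{dfn}

No cost changes when $\bv u$ is replaced by $-\bv u$, so we count the two vectors as one action. This convention is implicit in \cite{GZZ,GZZZ}; without it no equilibrium could be strict.

\section{Proximal minimization and Nash equilibrium}\label{proof}

\subsection{Assumptions}

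\begin{asm}\label{asmd}
For each $x$, the function $d(x,\cdot)$ is convex, $d(x,x)=0<d(x,y)$ for $y\ne x$, and $d(x,x+h)=o(\|h\|^2)$ as $h\to0$.
\end{asm}

\begin{asm}\label{asmV}
The potential $V\in C^2(\R^n)$ is Lipschitz, its critical points are non-degenerate, and $\mathcal S_1$ is finite.
\end{asm}

\begin{rem}
Both assumptions follow from Assumptions 1 and 2 of \cite{GZZ}, and from those of \cite{GZZZ}. The only condition not listed there is $d(x,x+h)=o(\|h\|^2)$. It holds because there $d(x,\cdot)$ is $C^2$, with minimum value zero and vanishing Hessian at $x$. Those papers further require that $V\in C^3$, that $H$ is bounded, and that
\begin{equation}\label{strong}
\inf_{\|y-x\|\ge\epsilon}\lambda_{\min}\big(\nabla_y^2d(x,y)\big)>0\qquad\text{for every }\epsilon>0.
\end{equation}
We use none of these three conditions.
\end{rem}

\subsection{Saddle points, fixed points and equilibria}

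We begin with the best responses of player $-1$.

\begin{thm}\label{fix}
Under Assumptions~\ref{asmd} and~\ref{asmV}, the following hold.
\begin{enumerate}
\item[(1)] There is $\bar\rho>0$ such that $\Phi_\rho(x)=\{x\}$ for all $x\in\mathcal S_1$ and $\rho>\bar\rho$.
\item[(2)] If $x\in\Phi_\rho(x)$ for some $\rho>0$, then $x\in\mathcal S_1$.
\end{enumerate}
\end{thm}

Both statements come from one expansion. Fix $x$, omit it from $\lambda_i$ and $\bv v_i$, and set
\[
w(h)=W(x+h;x,\bv v_1)-W(x;x,\bv v_1),\qquad p(h)=d(x,x+h).
\]
A move from $y=x$ to $y=x+h$ changes the cost of player $-1$ by $w(h)+\rho p(h)$. Write $h_i=\bv v_i^\top h$ and $g_i=\bv v_i^\top\nabla V(x)$. Put $c_1=1-\alpha-\beta<0$ and $c_i=1$ for $i\ge2$. The definition of $\mathcal S_1$ then reads
\begin{equation}\label{sign}
x\in\mathcal S_1\iff g_i=0\ \text{ and }\ c_i\lambda_i>0\ \text{ for all }i.
\end{equation}

\begin{pro}\label{taylor}
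As $h\to0$,
\begin{equation}\label{exp}
w(h)=\sum_{i=1}^n c_i\big(g_ih_i+\tfrac12\lambda_ih_i^2\big)+o(\|h\|^2).
\end{equation}
\end{pro}

\begin{proof}
Let $m_i=g_ih_i+\frac12\lambda_ih_i^2$. Taylor's formula is $V(x+h)-V(x)=\sum_im_i+o(\|h\|^2)$. The three terms of \eqref{W} evaluate $V$ at the displacements $h$, $h-h_1\bv v_1$ and $h_1\bv v_1$ from $x$, each of norm at most $\|h\|$. Hence
\[
w(h)=(1-\alpha)\sum_{i\ge1}m_i+\alpha\sum_{i\ge2}m_i-\beta m_1+o(\|h\|^2).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{fix}}]
\emph{Statement (1).} Let $x\in\mathcal S_1$. We must show that $w(h)+\rho p(h)>0$ for $h\ne0$. By \eqref{sign}, the sum in \eqref{exp} is a positive definite quadratic form. So there is $r>0$ with $w(h)>0$ for $0<\|h\|\le r$, which settles these $h$ for every $\rho>0$.

Now let $\|h\|>r$. The three displacements have norm at most $\|h\|$, so
\[
w(h)\ge-K\|h\|,\qquad K=\big(|1-\alpha|+|\alpha|+|\beta|\big)\Lip(V).
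\]
The convex function $p$ is continuous, so it has a minimum $\delta>0$ on the sphere of radius $r$. Convexity and $p(0)=0$ give $\delta\le p(rh/\|h\|)\le r\,p(h)/\|h\|$. Therefore
\[
w(h)+\rho p(h)\ge\Big(\frac{\rho\delta}{r}-K\Big)\|h\|>0\qquad\text{if }\rho>\frac{Kr}{\delta}.
\]
Take $\bar\rho$ larger than the finitely many numbers $Kr/\delta$, one for each $x\in\mathcal S_1$.

\emph{Statement (2).} Let $x\in\Phi_\rho(x)$. By \eqref{exp} and $p(h)=o(\|h\|^2)$, for each $i$,
\[
0\le w(t\bv v_i)+\rho p(t\bv v_i)=c_ig_i\,t+\tfrac12c_i\lambda_i\,t^2+o(t^2)\qquad(t\to0).
\]
Since $t$ may have either sign and $c_i\neq0$, this forces $g_i=0$ and then $c_i\lambda_i\ge0$. Thus $x$ is a critical point. By non-degeneracy no $\lambda_i$ vanishes, and \eqref{sign} gives $x\in\mathcal S_1$.
\end{proof}

We can now prove the main theorem. The equivalence is \cite[Theorem 6]{GZZ}, and the last assertion contains the stronger converse stated in \cite[Theorem 5]{GZZZ}.

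\begin{thm}\label{main}
Under Assumptions~\ref{asmd} and~\ref{asmV}, there is $\bar\rho>0$ such that, for all $\rho>\bar\rho$ and $x^*\in\R^n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $x^*\in\mathcal S_1$;
\item[(ii)] $(x^*,x^*,\bv v_1(x^*))$ is a strict pure Nash equilibrium of $G_3$.
\end{enumerate}
Moreover, for any $\rho>0$, every pure Nash equilibrium $(y,x,\bv u)$ satisfies $y=x\in\mathcal S_1$ and $\bv u=\pm\bv v_1(x)$.
\end{thm}

\begin{proof}
The only best response of player $0$ is $x=y$. Since $\bv u^\top H(x)\bv u=\sum_i\lambda_i(\bv v_i^\top\bv u)^2$, the best responses of player $1$ are the unit eigenvectors for $\lambda_1(x)$. On $\mathcal S_1$ this eigenvalue is simple. So (i) implies (ii) by Theorem~\ref{fix}(1).

Conversely, at any equilibrium we have $y=x$, and we may choose the eigenvectors so that $\bv v_1(x)=\bv u$. The condition on player $-1$ then says that $x\in\Phi_\rho(x)$. By Theorem~\ref{fix}(2), $x\in\mathcal S_1$, and so $\bv v_1(x)$ is unique up to sign.
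\end{proof}

\begin{rem}
The Lipschitz condition served only to bound $-w/p$ from above on $\{\|h\|\ge r\}$, where this ratio is continuous. It can therefore be replaced by a growth condition: for some $q>0$, $V(y)=O(\|y\|^q)$ at infinity and $\liminf_{\|h\|\to\infty}p(h)/\|h\|^q>0$ for each $x\in\mathcal S_1$. The case $q=2$ covers a bounded Hessian together with \eqref{strong}, the two conditions on which convexification relies. The case $q=4$ covers quartic potentials with a quartic penalty.
\end{rem}

\subsection{Generalization to higher index}

Let $1\le k<n$. In the game $G_{k+2}$ of \cite[Section 4.4]{GZZ}, player $1$ is replaced by players $i=1,\dots,k$, with actions $\bv u_i\in\mathbb S^{n-1}$ and costs $\bv u_i^\top H_i(x)\bv u_i$, where
\[
H_i(x)=H(x)-\sum_{j<i}\lambda_j(x)\bv v_j(x)\bv v_j(x)^\top.
\]
In \eqref{W}, the matrix $\bv u\bv u^\top$ becomes $\sum_{i\le k}\bv u_i\bv u_i^\top$.

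\begin{cor}
Let Assumptions~\ref{asmd} and~\ref{asmV} hold with $\mathcal S_k$ in place of $\mathcal S_1$. There is $\bar\rho>0$ such that, for $\rho>\bar\rho$, a point $x$ lies in $\mathcal S_k$ if and only if $(x,x,\bv v_1(x),\dots,\bv v_k(x))$ is a pure Nash equilibrium of $G_{k+2}$.
\end{cor}

\begin{proof}
Put $c_i=1-\alpha-\beta$ for $i\le k$ and $c_i=1$ for $i>k$, so that the right side of \eqref{sign} describes $\mathcal S_k$. The proof of Proposition~\ref{taylor}, with $\sum_{i\le k}h_i\bv v_i$ in place of $h_1\bv v_1$, again gives \eqref{exp}. The proof of Theorem~\ref{fix} then applies word for word. It remains to check players $1,\dots,k$ at $x\in\mathcal S_k$. The eigenvalues of $H_i(x)$ are $\lambda_i,\dots,\lambda_n$ and $i-1$ zeros. As $\lambda_i<0$, the vector $\bv v_i$ is a best response.
\end{proof}

\section{A two-dimensional example}\label{example}

This section is not needed for the proof. Take $\alpha=0$, $\beta=11/10$ and
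\[
V(s,t)=-\sqrt{1+s^2}+\frac{t^2\cos s}{2(1+t^2)}.
\]
This function is smooth, with bounded gradient and Hessian, and
\[
\partial_sV=-\frac{s}{\sqrt{1+s^2}}-\frac{t^2\sin s}{2(1+t^2)},\qquad
\partial_tV=\frac{t\cos s}{(1+t^2)^2}.
\]
If $\cos s=0$, then $|s|/\sqrt{1+s^2}>1/2$ and $\partial_sV\ne0$. So a critical point has $t=0$, and then $s=0$. Since $H(0)=\diag(-1,1)$, Assumption~\ref{asmV} holds with $\mathcal S_1=\{0\}$. At $x=0$,
\[
w(s,t)=\frac{\sqrt{1+s^2}-1}{10}+\frac{t^2\cos s}{2(1+t^2)}.
\]
We have $w(\pi,1)<0$, so the origin is not a global minimizer without a penalty.

\medskip
\noindent\emph{Convexification can fail.}
Consider $d(x,y)=\sum_i(x_i-y_i)^4$, in the standard coordinates. This penalty is proposed in Remark 1 of both \cite{GZZ} and \cite{GZZZ}. For $n\ge2$ it does not satisfy \eqref{strong}, because its Hessian is singular whenever some $y_i=x_i$. In our example, $\partial_t^2(w+\rho p)(\pi,0)=-1$ for every $\rho$, so the penalized cost is never convex. Assumption~\ref{asmd} does hold, and Theorem~\ref{main} applies.

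\medskip
\noindent\emph{Dependence of $\bar\rho$ on the potential.}
Our threshold involves the radius $r$, and not only $\alpha$, $\beta$, $d$ and bounds on $H$. Some further dependence of this kind is unavoidable (compare the wording of \cite[Theorem 2(1)]{GZZ} and \cite[Theorem 1(1)]{GZZZ}). Take $d(x,y)=\|x-y\|^4$. The potentials $\epsilon^2V(\cdot/\epsilon)$ all have the same Hessian bounds. For such a potential, a move from $0$ to $\epsilon(\pi,1)$ changes the cost by
\[
\epsilon^2w(\pi,1)+\rho\,\epsilon^4(1+\pi^2)^2.
\]
For any fixed $\rho$, this is negative when $\epsilon$ is small.

\section{Conclusion}\label{con}

The equivalence between saddle points, fixed points of $\Phi_\rho$ and Nash equilibria follows from one Taylor expansion and one linear growth estimate. Convexification remains useful for questions outside this equivalence, such as the unique solvability of the subproblem at points that are not saddle points. We have not addressed that question or the convergence rate of the iteration.

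\begin{thebibliography}{10}

\bibitem{Burke}
J.~V. Burke, \emph{An exact penalization viewpoint of constrained optimization}, SIAM J. Control Optim., 29 (1991), pp.~968--998.

\bibitem{Clarke}
F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{Dolgopolik}
M.~V. Dolgopolik, \emph{A unifying theory of exactness of linear penalty functions}, arXiv:1802.00404.

\bibitem{DuShi}
Q.~Du and B.~Shi, \emph{A second-order method for locating critical points of prescribed index on energy landscapes}, arXiv:2609.11038, 2026.

\bibitem{GAD}
W.~E and X.~Zhou, \emph{The gentlest ascent dynamics}, Nonlinearity, 24 (2011), pp.~1831--1842.

\bibitem{IMF}
W.~Gao, J.~Leng, and X.~Zhou, \emph{An iterative minimization formulation for saddle point search}, SIAM J. Numer. Anal., 53 (2015), pp.~1786--1805.

\bibitem{GZZZ}
S.~Gu, H.~Zhang, X.~Zhang, and X.~Zhou, \emph{Iterative proximal-minimization for computing saddle points with fixed index}, arXiv:2501.14840, 2025.

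\bibitem{GZZ}
S.~Gu, H.~Zhang, and X.~Zhou, \emph{Towards robust calculation of index-$k$ saddle point: Iterative proximal-minimization and differential game model}, arXiv:2212.08256, 2022.

\bibitem{Dimer}
G.~Henkelman and H.~J\'onsson, \emph{A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives}, J. Chem. Phys., 111 (1999), pp.~7010--7022.

\bibitem{Wales}
D.~J. Wales, \emph{Energy Landscapes}, Cambridge University Press, Cambridge, 2003.

\end{thebibliography}

\end{document}
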